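# IMPROVING ON MAXIMUM LIKELIHOOD IN LARGE DEVIATIONS: THE THRESHOLD $d(d+3)/2$ FOR ANALYTIC FAMILIES

Claude

*Autonomous unpublished manuscript*

Smooth families with a compact convex $d$-dimensional parameter space are studied under an exponential moment condition. A single estimator is constructed whose large deviation rate function is nowhere below that of the maximum likelihood estimator. If the family is analytic and lies in no exponential family of dimension $d(d+3)/2$, the new rate is strictly larger at almost all parameter values and almost all small errors. A principal component model shows that this threshold is sharp for every $d$. In probit regression with a known, bounded, continuous design, the inaccuracy rate is strictly improved at every interior parameter value and every error smaller than the distance to the boundary.

When the first and second derivatives of the log likelihood are linearly independent, the largest possible symmetric gain is determined. It is of sixth order in the error, and an explicit correction of the maximum likelihood estimator attains it.

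*Subject classifications.* Primary 62F12, 62C15; secondary 60F10.

*Key words and phrases.* Large deviations, inaccuracy rate, admissibility, curved exponential family, exponential convexity, torsion.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with common law $P_\theta$, where $\theta\in\Theta\subset\mathbb R^d$. The *inaccuracy rate* of a sequence $\{S_n\}$ of estimators of $g(\theta)$ is

$$e(\varepsilon,\theta,\{S_n\})=-\liminf_{n\to\infty}n^{-1}\log\mathbb P_\theta(|S_n-g(\theta)|>\varepsilon).\tag{1.1}$$

Kester and Kallenberg (1986) proved that in exponential families with a convex parameter space the maximum likelihood estimator (MLE) attains Bahadur's upper bound for (1.1) over a whole range of fixed $\varepsilon$. They also explained why, without exponential convexity, no estimator should be expected to do so. This leaves the status of the MLE open in most models. An estimator that misses an unattainable bound may still be impossible to beat.

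Earlier results point in both directions. As $\varepsilon\to0$ the MLE is optimal to first order in great generality; see Bahadur, Gupta and Zabell (1980) and Shen (2001). Fu (1982) obtained a counterpart of second order efficiency, in which the curvature of Efron (1975) appears. On the other hand, Sievers (1978) and Kester and Kallenberg (1986) have location estimators that are better at one prescribed $\varepsilon$, and Akahira (2010) shows that the MLE misses a bound for asymptotically median unbiased estimators in certain curved families. These results do not provide an estimator that improves on the MLE without a loss elsewhere. We ask, for arbitrary $d$:

(i) in which families such an estimator exists;

(ii) how much it can gain.

The following condition is assumed throughout.

**(A)** $\Theta$ is compact and convex with nonempty interior. The family is defined on a bounded open convex set $\Omega\supset\Theta$, and its members are distinct and mutually absolutely continuous. For a fixed $o\in\Theta$, the function $\ell_\theta(x)=\log(dP_\theta/dP_o)(x)$ is $C^4$ in $\theta$. Its derivatives of orders $0,\dots,4$ are bounded on $\Omega$ by a measurable $M(x)\ge1$, and for each $\theta$ there is $c>0$ with $E_\theta e^{cM}<\infty$. The Fisher information $i(\theta)$ is nonsingular.

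Estimators of $\theta$ take values in $\Theta$. A function $R(\theta,t)$, lower semicontinuous in $t$, is called a *rate* of $\{S_n\}$ if

$$\limsup_{n\to\infty}n^{-1}\log\mathbb P_\theta(S_n\in F)\le-\min_{t\in F}R(\theta,t)\tag{1.2}$$

for all $\theta\in\Theta$ and all closed $F\subset\Theta$. The MLE $\hat\theta_n$ has a rate $I$ for which the matching lower bound holds on open sets; cf. Lemma 2.1. We say that $\{S_n\}$ *improves on the MLE at* $(\theta,t)$ if it has a rate $R$ with $R\ge I$ on all of $\Theta^2$ and $R(\theta,t)>I(\theta,t)$.

Write $L_n(\theta)=n^{-1}\sum_{k\le n}\ell_\theta(X_k)$. The MLE minimizes $\sup_\eta\{L_n(\eta)-L_n(t)\}$ over $t$. Our estimator inserts the rate of the MLE into this criterion:

$$T_n\in\arg\min_{t\in\Theta}\ \sup_{\eta\in\Theta}\{L_n(\eta)-L_n(t)+I(\eta,t)\}.\tag{1.3}$$

It involves neither $\varepsilon$ nor $g$.

Let $V$ be $L^1(P_o)$ modulo constants. The *rank* $N\le\infty$ of the family is the dimension of the span of $\{\ell_\theta:\theta\in\Theta\}$ in $V$. It is the least dimension of an exponential family containing the model. The family is *analytic* if $\theta\mapsto E_o(w\ell_\theta)$ is real analytic on $\Omega$ for every bounded measurable $w$.

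**THEOREM 1.1.** *Under (A), $\{T_n\}$ has a rate $I^*\ge I$. Moreover:*

(i) *If the family is analytic and $N>d(d+3)/2$, every interior point of $\Theta$ has a neighbourhood $U$ such that $I^*>I$ almost everywhere on $U^2$.*

(ii) *For every $d$ there is an analytic family satisfying (A), with $N=d(d+3)/2$, in which every interior point has a neighbourhood $U_0$ such that no estimator improves on the MLE at any pair in $U_0^2$.*

Thus, among analytic families, admissibility of the MLE forces a sufficient statistic of fixed dimension. The critical dimension is the number of components of the MLE and the observed information matrix taken together.

Section 2 describes $I$. Section 3 gives a criterion for $I^*>I$ that needs no analyticity and, for concave likelihoods, is not confined to small errors. Theorem 1.1 is completed in Section 4, where it is also expressed in terms of (1.1). Section 5 answers question (ii) under a nondegeneracy condition. We do not classify the families below the threshold, and we make no claim of domination on unbounded parameter spaces.

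Rules that minimize a maximum of log likelihood plus a loss on the exponential scale occur in the minimax theory of Puhalskii and Spokoiny (1998). For related results on finitely many hypotheses see Tuncel (2005). The count of tangent spaces in Section 4 is modelled on the study of higher secant varieties; cf. Zak (1993).

## 2. The rate function of the MLE

Dots denote derivatives in the parameter. We write $K(Q,\theta)$ for the Kullback–Leibler information $K(Q,P_\theta)$, and likewise abbreviate $P_\theta$ to $\theta$ in subscripts.

Regard $\ell=\ell_\cdot(X_1)$ and $L_n$ as random elements of the separable Banach space $B=C^3(\Theta)$. Call a law $Q$ *tame* if it is equivalent to $P_o$ and $E_Qe^{cM}<\infty$ for some $c>0$. For tame $Q$ put $f_Q=E_Q\ell$ and

$$J_Q(f)=\sup_{\xi\in B^*}\{\xi(f)-\log E_Qe^{\xi(\ell)}\}.\tag{2.1}$$

Under $Q$, the means $L_n$ satisfy the large deviation lower bound on open sets and the upper bound on compact sets, with the convex rate function $J_Q$. This is Cramér's theorem in the form of Bahadur and Zabell (1979); see Dembo and Zeitouni (1998, Theorem 6.1.3). Markov's inequality for $\exp(c\sum M(X_k))$ and the Arzelà–Ascoli theorem give exponential tightness. Hence the upper bound holds on closed sets, and $J_Q$ has compact level sets.

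Three consequences of (2.1) will be used. First, $J_Q$ vanishes only at $f_Q$, and $J_\theta(f_Q)\le K(Q,\theta)$ by Jensen's inequality. Second, if $dQ=e^{\xi(\ell)+k}dP_\theta$, then $J_Q=J_\theta-\xi-k$. In particular, with $J=J_o$,

$$J_\theta(f)=J(f)-f(\theta).\tag{2.2}$$

Third,

$$\theta_k\to\theta\ \text{ and }\ J_{\theta_k}(f_k)\to0\quad\text{imply}\quad f_k\to f_\theta.\tag{2.3}$$

Indeed, a small multiple of a norming functional in (2.1) gives $J_\theta(f)\ge c\|f\|-C$. By (2.2) the $f_k$ are therefore bounded and $J_\theta(f_k)\to0$. Compactness of the level sets gives (2.3).

Say that $f\in B$ is *peaked at* $t$ if $t$ is interior, is the only maximizer of $f$, and $\nabla^2f(t)$ is negative definite. For example, $f_t=f_t(t)-K(t,\cdot)$ is peaked at each interior $t$. Strict concavity near $t$ shows that

$$\text{if $f$ is peaked at $t$, $(g,s)$ is close to $(f,t)$ and $\nabla g(s)=0$, then $g$ is peaked at $s$.}\tag{2.4}$$

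Define

$$I(\theta,t)=\min\{J_\theta(f):f(t)=\max f\}.\tag{2.5}$$

This function is lower semicontinuous in $t$, is at most $K(t,\theta)$, and vanishes only when $t=\theta$. The next lemma is of a known type; cf. Arcones (2006).

**LEMMA 2.1.** *Every version of the MLE satisfies the large deviation principle under $P_\theta$ with rate function $I(\theta,\cdot)$. This function is continuous on $\operatorname{int}\Theta$.*

**PROOF.** The functions having a maximizer in a given closed set form a closed subset of $B$. This gives the upper bound.

Let $f$ attain (2.5) and let $0<\alpha<1$. The function $(1-\alpha)f+\alpha f_t$ has $t$ as its only maximizer, so all nearby functions have their maximizers near $t$. Its $J_\theta$-value is at most $(1-\alpha)I(\theta,t)+\alpha K(t,\theta)$. Letting $\alpha\to0$ gives the lower bound.

For interior $t$, consider the equation $(1-\alpha)\nabla f(s)+\alpha E_r\dot\ell_s=0$. It holds at $r=s=t$, where its derivative in $r$ is $\alpha i(t)$. It therefore has a solution $r(s)\to t$ as $s\to t$. By (2.4),

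$$I(\theta,s)\le(1-\alpha)I(\theta,t)+\alpha K(r(s),\theta).$$

Let $s\to t$ and then $\alpha\to0$ to obtain upper semicontinuity. □

Call $(\theta,t)$ *regular* if there is $\lambda=\lambda(\theta,t)\in\mathbb R^d$ such that

$$dQ=\exp(\lambda\cdot\dot\ell_t+k)\,dP_\theta\tag{2.6}$$

is a tame law and $f_Q$ is peaked at $t$. Then $E_Q\dot\ell_t=0$. This equation determines $\lambda$ by strict convexity, and it gives $k=K(Q,\theta)$. Note that $\lambda\ne0$ if $t\neq\theta$. We call $Q$ the *contact measure* of the pair and put $H=-E_Q\ddot\ell_t$.

**LEMMA 2.2.** (i) *For a regular pair, $I(\theta,t)=K(Q,\theta)$ and*

$$J_\theta(f)=I(\theta,t)+J_Q(f)\quad\text{whenever }\nabla f(t)=0.\tag{2.7}$$

*In particular, $f_Q$ is the only minimizer in (2.5).*

(ii) *Each interior point $t_0$ is the centre of an open ball $U\subset\Theta$ with the following properties. All pairs in $U^2$ are regular. The functions $\lambda$ and $I$ are $C^2$ there, $\lambda(\cdot,t)$ is a local diffeomorphism, and*

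$$\lambda(\theta,t)=t-\theta+O(|t-\theta|^2),\qquad\nabla_tI(\theta,t)=H\lambda(\theta,t).\tag{2.8}$$

*The Hessian $\nabla_t^2I$ is bounded and uniformly positive definite on $U^2$.*

**PROOF.** (i) We have $J_Q(f)=J_\theta(f)-\lambda\cdot\nabla f(t)-K(Q,\theta)$, and the assertions follow. This is a form of the Pythagorean identity of Csiszár (1975).

(ii) By dominated convergence,

$$\Lambda(\theta,t,\lambda)=\log E_{t_0}\exp(\ell_\theta-\ell_{t_0}+\lambda\cdot\dot\ell_t)$$

is $C^3$ near $(t_0,t_0,0)$. At $\theta=t$, $\lambda=0$, the gradient $\nabla_\lambda\Lambda$ vanishes, and its derivatives in $\lambda$ and in $\theta$ both equal $i(t)$. The implicit function theorem gives a $C^2$ solution of $\nabla_\lambda\Lambda=0$ with the stated expansion.

As $(\theta,t)\to(t_0,t_0)$, the corresponding laws $Q$ have a uniformly bounded exponential moment of $M$, and $f_Q\to f_{t_0}$. Regularity follows from (2.4). Finally $I=-\Lambda(\theta,t,\lambda(\theta,t))$. Its gradient in $t$ is $H\lambda$, and the $t$-derivative of $H\lambda$ on the diagonal is $i(t)$. □

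Our negative results rest on the change of measure argument of Bahadur, Gupta and Zabell (1980).

**LEMMA 2.3.** *If $R$ is a rate of $\{S_n\}$ and $Q$ is tame, there is $s\in\Theta$ such that $R(\eta,s)\le K(Q,\eta)$ for all $\eta\in\Theta$.*

**PROOF.** By compactness there is a point $s$ all of whose closed neighbourhoods $F$ satisfy $\limsup Q^n(S_n\in F)>0$. The law of large numbers for $\log(dQ/dP_\eta)$ then gives

$$\limsup n^{-1}\log\mathbb P_\eta(S_n\in F)\ge-K(Q,\eta).$$

Apply (1.2), shrink $F$ to $s$, and use lower semicontinuity. □

## 3. An estimator that is never worse

Let $\mathscr S_t\subset V$ be the $d$-dimensional span of the components of $\dot\ell_t$. For a regular pair $(\theta,t)$ put

$$\mathscr A=\{\eta\in\Theta:\ell_\eta-\ell_\theta\in\mathscr S_t\}.$$

For $\eta\in\mathscr A$ the pair $(\eta,t)$ is regular with the same contact measure, and in $V$

$$\ell_\eta-\ell_\theta=(\lambda(\theta,t)-\lambda(\eta,t))\cdot\dot\ell_t.\tag{3.1}$$

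Thus $\mathscr A$ is compact and $\lambda(\cdot,t)$ is continuous on it. Call the pair *balanced* if

$$0\in\operatorname{conv}\{\lambda(\eta,t):\eta\in\mathscr A\}.\tag{3.2}$$

By (2.6), this says that $Q$ is a normalized weighted geometric mean of members $P_\eta$ with $\eta\in\mathscr A$. It is a weak remnant of exponential convexity. In a $d$-dimensional exponential family with its natural parameter, $\mathscr A=\Theta$ and $\lambda(\eta,t)=t-\eta$, so every regular pair is balanced.

**THEOREM 3.1.** *Under (A), $\{T_n\}$ has a rate $I^*\ge I$, and $I^*(\theta,t)>I(\theta,t)$ at every regular pair that is not balanced.*

We first draw a consequence. Consider the conditions

**(N)** $\ell_\eta-\ell_\theta\notin\mathscr S_t$ for all $\eta,\theta,t\in\Theta$ with $\eta\ne\theta$;

**(C)** $\ell_\theta(x)$ is concave in $\theta$, and $E_oe^{cM}<\infty$ for all $c$.

**COROLLARY 3.2.** *Assume (A), and let $g(\theta)=\theta$ and $0<\varepsilon<\operatorname{dist}(\theta,\partial\Theta)$. Then*

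$$e(\varepsilon,\theta,\{T_n\})\ge e(\varepsilon,\theta,\{\hat\theta_n\}).$$

*Under (N) the inequality is strict for each interior $\theta$ and all sufficiently small $\varepsilon$. Under (N) and (C) it is strict for all $\theta$ and $\varepsilon$ in the stated range.*

**PROOF.** Let $F=\{t\in\Theta:|t-\theta|\ge\varepsilon\}$ and $m=\min_FI(\theta,\cdot)>0$. The right side equals $m$ by Lemma 2.1, and the left side is at least $\min_FI^*(\theta,\cdot)$.

Under (N) we have $\mathscr A=\{\theta\}$, so no regular pair off the diagonal is balanced. Strictness therefore follows if $(\theta,t)$ is regular for every $t\in F$ with $I(\theta,t)=m$. For small $\varepsilon$ such points are close to $\theta$, and Lemma 2.2(ii) applies.

Assume (C) and let $t$ be interior. For $\lambda\ne0$, the variable $\lambda\cdot\dot\ell_t$ is positive with positive probability. Hence $E_\theta\exp(\lambda\cdot\dot\ell_t)$ has a minimizer. The resulting $Q$ is tame, and $f_Q$ is concave and stationary at $t$. Its Hessian at $t$ is negative definite, because $\ddot\ell_t\le0$, $E_t\ddot\ell_t=-i(t)$, and $Q$ is equivalent to $P_t$. So $(\theta,t)$ is regular.

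It remains to exclude a minimizing $t$ with $|t-\theta|>\varepsilon$. Let $f$ attain (2.5) for such a $t$. It is concave, since $L_n$ is concave and $J_\theta(f)<\infty$. Suppose that $f$ has no maximizer in the closed $\varepsilon$-ball about $\theta$. Then neither has $(1-\alpha)f+\alpha f_\theta$ for small $\alpha>0$, although its $J_\theta$-value is less than $m$. This is impossible. By concavity, $f$ therefore has a maximizer $t'$ with $|t'-\theta|=\varepsilon$. Then $f$ attains (2.5) for the regular pair $(\theta,t')$ and so is peaked at $t'$, a contradiction. □

**PROOF OF THEOREM 3.1.** Put

$$D(f,t)=\sup_\eta\{f(\eta)-f(t)+I(\eta,t)\}.$$

This is finite, lower semicontinuous in $t$, and Lipschitz in $f$ uniformly in $t$. Hence minimizers in $t$ exist, and the set of pairs $(f,t)$ for which $t$ minimizes $D(f,\cdot)$ is closed. The lexicographically smallest minimizer is a measurable choice of $T_n$. By the upper bound for $L_n$,

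$$I^*(\theta,t)=\inf\{J_\theta(f):t\text{ minimizes }D(f,\cdot)\}$$

is a rate of $\{T_n\}$. The infimum is attained when it is finite.

Let $J(f)<\infty$ and let $\hat t$ maximize $f$. By (2.2) and (2.5), $f(\eta)+I(\eta,\hat t)\le J(f)$ for every $\eta$. Thus $D(f,\hat t)\le J(f)-\max f$. If $t$ minimizes $D(f,\cdot)$, it follows that

$$J_\theta(f)\ge I(\theta,t)+\max f-f(t).\tag{3.3}$$

This proves $I^*\ge I$.

Suppose now that equality holds at an unbalanced regular pair. By (3.3) and Lemma 2.2(i), the function attaining $I^*(\theta,t)$ is $f_Q$. So $t$ minimizes $D(f_Q,\cdot)$, and

$$D(f_Q,t)=J(f_Q)-f_Q(t),\qquad K(Q,\eta)=J(f_Q)-f_Q(\eta)\quad(\eta\in\Theta).\tag{3.4}$$

We shall find a point $s$ with $D(f_Q,s)<D(f_Q,t)$.

By separation there is $a\in\mathbb R^d$ with $a\cdot\lambda(\eta,t)<0$ on $\mathscr A$. Put $h_\eta=\log(dQ/dP_\eta)$. For each $\eta\in\Theta$ there is a bounded function $w$ such that

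$$E_Qw=0,\qquad E_Q(w\dot\ell_t)=a,\qquad E_Q(wh_\eta)<0.\tag{3.5}$$

For $\eta\in\mathscr A$, the last requirement follows from the first two. For $\eta\notin\mathscr A$, the functions $1$, $h_\eta$ and the components of $\dot\ell_t$ are linearly independent in $L^1(Q)$, so their integrals against $w$ can be prescribed freely. By continuity in $\eta$ and compactness, there are $\gamma>0$ and bounded $w_1,\dots,w_m$ that satisfy the two equalities in (3.5) and

$$\min_jE_Q(w_jh_\eta)\le-\gamma\quad\text{for all }\eta\in\Theta.$$

Choose a bounded $\mathbb R^d$-valued $\psi$ such that $E_Q\psi=0$ and $E_Q(\dot\ell_t\psi')$ is the identity matrix. For small $\delta>0$ put

$$s=t+\delta H^{-1}a,\qquad dQ_j=(1+\delta w_j+\beta_j\cdot\psi)\,dQ.$$

We have $\nabla f_Q(s)=-\delta a+O(\delta^2)$. The linear equation $E_{Q_j}\dot\ell_s=0$ therefore has a solution $\beta_j=O(\delta^2)$. By (2.4), $f_{Q_j}$ is peaked at $s$. Uniformly in $\eta$,

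$$I(\eta,s)\le\min_jK(Q_j,\eta)=\min_j\{K(Q_j,Q)+E_{Q_j}h_\eta\}\le K(Q,\eta)-\gamma\delta+O(\delta^2).$$

Since $f_Q(s)=f_Q(t)+O(\delta^2)$, (3.4) yields $D(f_Q,s)\le D(f_Q,t)-\gamma\delta+O(\delta^2)$. This is the required contradiction. □

**EXAMPLE 3.1.** Consider probit regression. One observes a covariate $z\in\mathbb R^d$ and a sign $y$ with conditional probability $\Phi(y\theta\cdot z)$. Let the covariate have a known law whose support is bounded and has nonempty interior. Then (A) and (C) hold.

To check (N), put $G=\log\Phi$. A relation $\ell_\eta-\ell_\theta\in\mathscr S_t$ extends by analyticity to an identity

$$G(\eta\cdot z)-G(\theta\cdot z)=c+(\mu\cdot z)G'(t\cdot z),\qquad z\in\mathbb R^d.$$

The first three derivatives of $G$ at zero are $(2/\pi)^{1/2}$, $-2/\pi$ and $(2/\pi)^{1/2}(4/\pi-1)$, all nonzero. Write $a,b,l,m$ for $\eta\cdot z$, $\theta\cdot z$, $\mu\cdot z$, $t\cdot z$. The terms of degrees one to three give

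$$a-b=l,\qquad a^2-b^2=2lm,\qquad a^3-b^3=3lm^2.$$

These force $a=b$ for every $z$, so $\eta=\theta$. Hence $T_n$ has a strictly larger inaccuracy rate than the probit MLE for every interior $\theta$ and every $\varepsilon<\operatorname{dist}(\theta,\partial\Theta)$.

**EXAMPLE 3.2.** The $d$-variate Student location family with $\nu$ degrees of freedom, which includes the Cauchy family, satisfies (A). It also satisfies (N). The scores are rational in $x$, whereas

$$\log\{(\nu+|x-\eta|^2)/(\nu+|x-\theta|^2)\}$$

is not: along the line through $\eta$ and $\theta$, its derivative has complex poles with nonzero residues.

## 4. Analytic families, the threshold

Condition (N) may fail, and for $d>1$ a pair may be balanced by several distant points. We show that in a family of large rank this is exceptional.

**THEOREM 4.1.** *Let the family be analytic and satisfy (A), and let $U$ be as in Lemma 2.2. If the balanced pairs in $U^2$ do not form a null set, then $N\le d(d+3)/2$.*

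Together with Theorem 3.1, this proves Theorem 1.1(i). In terms of (1.1) it has the following consequence.

**COROLLARY 4.2.** *Let the family be analytic, satisfy (A), and have $N>d(d+3)/2$. For almost every $\theta$ there is $\varepsilon_0>0$ such that, for almost every pair of a unit vector $a$ and $\varepsilon\in(0,\varepsilon_0)$, the estimators of $a\cdot\theta$ satisfy*

$$e(\varepsilon,\theta,\{a\cdot T_n\})>e(\varepsilon,\theta,\{a\cdot\hat\theta_n\}).$$

**PROOF.** Countably many balls $U$ cover the interior of $\Theta$. For almost every $\theta\in U$, the points $t\in U$ with $I^*(\theta,t)=I(\theta,t)$ form a null set.

For small $\varepsilon$, each minimizer of $I(\theta,\cdot)$ on $\{t:|a\cdot(t-\theta)|\ge\varepsilon\}$ lies in $U$. By strict convexity and Lagrange's rule it satisfies

$$\pm a/\varepsilon=\nabla_tI(\theta,t)\big/\{(t-\theta)\cdot\nabla_tI(\theta,t)\}.$$

The right side is $C^1$ in $t\ne\theta$, so it maps null sets to null sets. For almost every $(a,\varepsilon)$ we thus have $I^*>I$ at all minimizers. Conclude as in Corollary 3.2. □

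Two facts will be used repeatedly. The functionals $h\mapsto E_o(wh)$, with $w$ bounded and $E_ow=0$, form the dual of $V$. Also, the dimension of a span of derivatives of $\ell$ is detected by minors that are analytic in the parameters. Such a dimension therefore equals its maximum almost everywhere.

**LEMMA 4.3.** *In an analytic family, almost every $(\theta,t)\in\Omega^2$ has the following property. Whenever $\ell_\eta-\ell_\theta=\mu\cdot\dot\ell_t$ in $V$, with $\eta\in\Omega$ and $\mu\in\mathbb R^d$, all components of $\ddot\ell_t\mu$ lie in $\mathscr S_\theta+\mathscr S_t$.*

**PROOF.** Write $p=(\theta,t)$, $q=(\eta,\mu)$ and $G(p,q)=\ell_\eta-\ell_\theta-\mu\cdot\dot\ell_t$. The range of $\partial_qG$ is $\mathscr S_\eta+\mathscr S_t$. The range of $\partial_pG$ is spanned by $\mathscr S_\theta$ and the components of $\ddot\ell_t\mu$.

Let $\mathscr Z_k$ be the set of zeros of $G$ at which $\partial_qG$ has rank $k$ and the full derivative has larger rank. Near a point of $\mathscr Z_k$, compose $G$ with $k+1$ functionals to obtain a smooth submersion $G_0$ into $\mathbb R^{k+1}$. Its zero set is a manifold that contains $\mathscr Z_k$ locally. At points of $\mathscr Z_k$ the map $\partial_qG_0$ is not onto. These points are therefore critical for the projection $(p,q)\mapsto p$ of that manifold. By Sard's theorem, the critical values of a smooth map form a null set. A countable covering now shows that $\bigcup_k\mathscr Z_k$ has null projection.

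For every other $p$, and every zero above it, the range of $\partial_pG$ lies in $\mathscr S_\eta+\mathscr S_t$. In particular, $\mathscr S_\theta+\mathscr S_t\subset\mathscr S_\eta+\mathscr S_t$. For almost every $p$ the left side has the largest dimension possible for a sum of two score spaces. The two sides are then equal. □

**PROOF OF THEOREM 4.1.** Apply Lemma 4.3 to (3.1) and take the convex combination given by (3.2). We find that the Borel set

$$E=\{(\theta,t)\in U^2:\text{all components of }\ddot\ell_t\lambda(\theta,t)\text{ lie in }\mathscr S_\theta+\mathscr S_t\}$$

has positive measure. Write $E_t=\{\theta:(\theta,t)\in E\}$.

Let $N_k$ be the maximal dimension of $\mathscr S_{\theta_1}+\dots+\mathscr S_{\theta_k}$ over $\Omega^k$. Put $N_0=0$ and $r_k=N_k-N_{k-1}\le d$. We claim that

$$r_{k+2}\ge r_{k+1}\quad\text{implies}\quad r_{k+1}=0\qquad(k\ge1).\tag{4.1}$$

Suppose $r_{k+2}\ge r_{k+1}$. By Fubini's theorem we can fix $V_0=\mathscr S_{\theta_1}+\dots+\mathscr S_{\theta_{k-1}}$ so that, with $V_t=V_0+\mathscr S_t$, the spaces

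$$V_t,\qquad V_t+\mathscr S_a,\qquad V_t+\mathscr S_b,\qquad V_t+\mathscr S_a+\mathscr S_b$$

have dimensions $N_k,N_{k+1},N_{k+1},N_{k+2}$ for almost all $(t,a,b)$. The two middle spaces then intersect in dimension $2N_{k+1}-N_{k+2}\le N_k$. Their intersection is therefore $V_t$.

If $a,b\in E_t$, the symmetry of $\ddot\ell_t$ puts $\lambda(a,t)'\ddot\ell_t\lambda(b,t)$ in both middle spaces, and hence in $V_t$. Now $\lambda(\cdot,t)$ is a local diffeomorphism, and a bilinear map that vanishes on a set of positive measure is zero. Thus all entries of $\ddot\ell_t$ lie in $V_t$ for a set of $t$ of positive measure.

By analyticity, $V_t$ and the entries of $\ddot\ell_t$ span at most $N_k$ dimensions for every $t$. Choose a ball on which $\dim V_t=N_k$ and a fixed subset of the scores is a basis of $V_t/V_0$. Modulo $V_0$, the derivatives of these scores are linear combinations of the same scores, with continuous coefficients. Let $\phi$ be a functional that annihilates $V_t$ at the centre of the ball. Along each radius, its values on the basis solve a homogeneous linear differential equation with zero initial value. So $\phi$ annihilates $V_t$ throughout the ball, and $V_t$ is constant there. Taking both $t$ and $a$ in the ball gives $N_{k+1}=N_k$. This proves (4.1).

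If $r_{k+1}=0$, a sum of $k$ score spaces of maximal dimension contains every score space. It then contains every $\ell_\theta$, because $\ell_o=0$. By (4.1), the sequence $r_2,r_3,\dots$ decreases strictly until it reaches zero. Consequently

$$N\le d+\{d+(d-1)+\dots+1\}=d(d+3)/2.\qquad\square$$

To prove sharpness, we show that balance by nearby points obstructs every estimator.

**PROPOSITION 4.4.** *Assume (A), and let $t_0$ and $U$ be as in Lemma 2.2. There is a neighbourhood $U_0$ of $t_0$ with the following property. If $\theta,t\in U_0$ and (3.2) holds with $\mathscr A\cap U$ in place of $\mathscr A$, no estimator improves on the MLE at $(\theta,t)$.*

**PROOF.** Let $R\ge I$ be a rate, and let $s$ be given by Lemma 2.3 for the contact measure $Q$. Then

$$I(\eta,s)\le R(\eta,s)\le K(Q,\eta)=I(\eta,t)\qquad(\eta\in\mathscr A).\tag{4.2}$$

Taking $\eta=\theta$ and using (2.3), we get $s\in U$ when $U_0$ is small.

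Let $\sum\alpha_j\lambda(\eta_j,t)=0$ be a convex combination with $\eta_j\in\mathscr A\cap U$. The function $\sum\alpha_jI(\eta_j,\cdot)$ is strictly convex on $U$. It is stationary at $t$ by (2.8), since the pairs $(\eta_j,t)$ share the same $H$. Now (4.2) forces $s=t$, and hence $R(\theta,t)=I(\theta,t)$. □

**PROOF OF THEOREM 1.1(ii).** Put $v_\theta=(1,\theta)/(1+|\theta|^2)^{1/2}\in\mathbb R^{d+1}$. Let $P_\theta$ be the centred normal law with covariance matrix $\mathrm{Id}+v_\theta v_\theta'$, so that $\theta$ describes the first principal axis. Then

$$\ell_\theta(x)=\tfrac14\{(v_\theta\cdot x)^2-(v_o\cdot x)^2\}.$$

The family is analytic and satisfies (A). The $\ell_\theta$ span the quadratic forms of trace zero, so $N=d(d+3)/2$. The scores at $t$ span the functions $(v_t\cdot x)(a\cdot x)$ with $a\perp v_t$.

For $\theta$ near $t$, write $v_\theta=v_t\cos\varphi+a\sin\varphi$ with a unit vector $a\perp v_t$. Define $\eta$ by $v_\eta=v_t\cos\varphi-a\sin\varphi$. Then $\eta$ is near $t$ and $\ell_\eta-\ell_\theta\in\mathscr S_t$.

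The law proportional to $(dP_\theta\,dP_\eta)^{1/2}$ has the form (2.6). It is invariant under reflection in $v_t^\perp$, so it gives the score at $t$ mean zero. It is therefore the contact measure, and $\lambda(\eta,t)=-\lambda(\theta,t)$. Proposition 4.4 applies. □

**REMARK 4.1.** A pair can be unbalanced merely because the points that would balance it lie outside $\Theta$. Theorem 1.1(i) does not rely on this effect. Lemma 4.3 allows all $\eta\in\Omega$, and the improvement occurs at arbitrarily small errors near every interior point.

## 5. The size of the gain

In this section we work near an interior point $t_0$ satisfying

**(B)** the $d(d+3)/2$ partial derivatives of $\ell$ of orders one and two at $t_0$ are linearly independent in $V$.

This condition then holds at all nearby $t$. Inner products are taken in $L^2(P_t)$, and $\Pi$ denotes the projection orthogonal to the constants and the scores. Viewing derivatives as multilinear forms, define

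$$\Gamma(u)=i(t)^{-1}E_t\{\dot\ell_t\,\ddot\ell_t(u,u)\},\qquad Z(u)=\Pi\ddot\ell_t(u,u)=\sum_{j,k}u_ju_kZ_{jk},$$

$$Y(u)=\Pi\{\dddot\ell_t(u,u,u)-3\ddot\ell_t(u,\Gamma(u))\}.$$

For $u\ne0$ put

$$b(u)=\frac{\langle Y(u),Z(u)\rangle}{\|Z(u)\|^2},\qquad W(u)=Y(u)-b(u)Z(u),\qquad\tau_t^2(u)=\|W(u)\|^2,\tag{5.1}$$

and let $W(0)=0$. The function $\tau_t^2$ is even and homogeneous of degree six. It measures the torsion of the normal section of the log likelihood surface in direction $u$; cf. Chen (1981) for the Euclidean notion. It is positive whenever $\dddot\ell_t(u,u,u)$ lies outside the span in $V$ of the derivatives of orders one and two.

Let $\omega$ be continuous, even and homogeneous of degree six. An estimator *gains $\omega$ at $t_0$* if it has a rate $R$ such that

(a) $R(\theta,s)\ge I(\theta,s)+\omega(s-\theta)$ for all $\theta,s$ near $t_0$;

(b) $\theta_k\to t_0$ and $R(\theta_k,s_k)\to0$ imply $s_k\to t_0$.

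This notion is local. Apart from (b), it places no demand on large errors.

We now define a correction of the MLE. Let $f\in B$ have maximizer $t$. For an expression $h=c+\sum_{|\alpha|\le3}c_\alpha\partial^\alpha\ell_t$, write $h[f]=c+\sum c_\alpha\partial^\alpha f(t)$. Thus $h[L_n]$ is the sample mean of $h$.

Let $z=z(f)$ be the vector of coefficients of the polynomials $u\mapsto Z(u)[f]$ and $u\mapsto Y(u)[f]$. Put $F(u,z)=W(u)[f]$. This is linear in $z$, and it is smooth, odd and homogeneous of degree three in $u\ne0$. By (B), a unique symmetric matrix $A=A(z)$ solves

$$Z_{jk}[f]=\tfrac12\sum_{l,m}\langle Z_{jk},Z_{lm}\rangle A_{lm}.$$

Let $\hat u$ be an eigenvector for the largest eigenvalue of $A$, scaled so that $|\hat u|^2$ is the positive part of that eigenvalue. Put

$$\Delta(z)=\nabla_uF(\hat u,z)-2F(\hat u,z)\frac{\hat u}{|\hat u|^2},\qquad s(f)=t+\tfrac16i(t)^{-1}\Delta(z),\tag{5.2}$$

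with $\Delta=0$ if $\hat u=0$. Let $\tilde T_n=s(L_n)$ when (B) holds at $\hat\theta_n$ and this point lies in $\Theta$. Otherwise let $\tilde T_n=\hat\theta_n$.

**THEOREM 5.1.** *Assume (A), and let (B) hold at the interior point $t_0$.*

(i) *If $\omega<\tau_{t_0}^2/72$ on the unit sphere, then $\{\tilde T_n\}$ gains $\omega$ at $t_0$.*

(ii) *If any estimator gains $\omega$ at $t_0$, then $\omega\le\tau_{t_0}^2/72$.*

The proof uses two expansions. Let $\zeta(u)$ be the value of $z$ obtained on replacing each $h[f]$ by $\frac12\langle h,Z(u)\rangle$. Then $A(\zeta(u))=uu'$ and $F(u,\zeta(u))=0$.

**LEMMA 5.2.** *The following hold uniformly for $\theta,t$ near $t_0$.*

(i) *With $u=-\lambda(\theta,t)$, the contact measure satisfies*

$$\log(dQ/dP_t)=\tfrac12Z(u)+\tfrac16Y(u)+O(|u|^4M).\tag{5.3}$$

(ii) *For all $u$ and $z$ and every choice of $\hat u$, we have $|\Delta(z)|\le C|z|^2$ and*

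$$u\cdot\Delta(z)=F(u,z)+O(|u|\,|z-\zeta(u)|^2).\tag{5.4}$$

**PROOF.** (i) Up to a constant, the left side of (5.3) is $w=\ell_\theta-\ell_t-u\cdot\dot\ell_t$, which is $O(|u|^2M)$ by (2.8). From $E_t(\dot\ell_te^w)=0$ we get $E_t(\dot\ell_tw)=O(|u|^4)$. Taylor's formula then gives

$$\theta-t=u-\tfrac12\Gamma(u)+O(|u|^3),\qquad w-E_tw=\Pi(\ell_\theta-\ell_t)+O(|u|^4M).$$

Expand the last expression to third order and substitute for $\theta-t$. Since $\log E_t\exp(w-E_tw)=O(|u|^4)$, this yields (5.3).

(ii) The first bound follows from $|\hat u|^2\le C|z|$. All terms of (5.4) are multiplied by $c^5$ under $(u,z)\mapsto(cu,c^2z)$, so we may take $|u|=1$. Put $\rho=|z-\zeta(u)|$. For $\rho$ bounded away from zero, both $\Delta$ and $F$ are $O(\rho^2)$.

For small $\rho$, the largest eigenvalue of $A$ is simple. As $\Delta$ does not depend on the sign of $\hat u$, we may assume $\hat u=u+O(\rho)$. Then $F(\hat u,z)=O(\rho)$. By Taylor's formula and Euler's identity,

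$$F(u,z)=u\cdot\nabla_uF(\hat u,z)-2F(\hat u,z)+O(\rho^2).$$

Since $u\cdot\hat u/|\hat u|^2=1+O(\rho)$, this proves (5.4). □

**PROOF OF THEOREM 5.1.** (i) Let $R(\theta,s)$ be the infimum of $J_\theta(f)$ over those $f$ for which $(f,s)$ lies in the closure of the graph of the estimator. This is a rate. For $f$ near $f_{t_0}$, every point of that closure satisfies (5.2) for some choice of $\hat u$. Condition (b) follows from (2.3). For (a), it suffices to show that

$$J_\theta(f)\ge I(\theta,s)+\omega(s-\theta),\qquad s=s(f),\tag{5.5}$$

when $|\theta-t_0|$ and $J_\theta(f)$ are small. The symbol $o$ below refers to this limit.

Let $t$ maximize $f$, and let $Q$ be the contact measure of $(\theta,t)$. Put $u=-\lambda(\theta,t)$ and $j=J_Q(f)$. Then $u,j\to0$, and $J_\theta(f)=I(\theta,t)+j$ by (2.7).

For each coordinate $h[f]$ of $z$, (2.1) gives $j\ge r(h[f]-E_Qh)-Cr^2$ for small $|r|$. Taking $r=\pm j^{1/2}$ and using (5.3), we obtain

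$$|z-\zeta(u)|^2=O(|u|^6+j),\qquad|s-t|=O(|u|^4+j).$$

Also $H=i(t)+O(|u|^2)$. Hence (2.8) and (5.4) give

$$I(\theta,s)=I(\theta,t)-\tfrac16W(u)[f]+o(|u|^6+j).\tag{5.6}$$

By (5.3) and the orthogonality of $W(u)$ and $Z(u)$,

$$E_QW(u)=\tfrac16\tau_{t_0}^2(u)+o(|u|^6),\qquad E_QW(u)^2=\tau_{t_0}^2(u)+o(|u|^6).$$

Fix $0<\kappa<1$. Apply (2.1) in the form $j\ge-rW(u)[f]-\log E_Qe^{-rW(u)}$, with $r=1/\{6(1-\kappa)\}$. This gives

$$(1-\kappa)j+\tfrac16W(u)[f]\ge c_\kappa\tau_{t_0}^2(u)+o(|u|^6),\qquad c_\kappa=\frac1{36}-\frac1{72(1-\kappa)}.\tag{5.7}$$

Choose $\kappa$ so small that $c_\kappa\tau_{t_0}^2(u)-\omega(u)\ge\kappa|u|^6$ for all $u$. We have $s-\theta=-u+O(|u|^2+j)$. Treating the cases $j\le|u|^2$ and $j>|u|^2$ separately, we get $\omega(s-\theta)=\omega(u)+o(|u|^6+j)$. By (5.6) and (5.7), the left side of (5.5) exceeds the right side by at least $(\kappa+o(1))(|u|^6+j)$. This proves (5.5).

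(ii) Let $R$ satisfy (a) and (b). Fix $t=t_0$ and a unit vector $a$. For small $\delta>0$ put $\delta'=\delta+b(a)\delta^2/3$. Choose $\eta_\pm$ near $t$ with $\lambda(\eta_+,t)=-\delta a$ and $\lambda(\eta_-,t)=\delta'a$. By (5.3), their contact measures satisfy

$$h=\log(dQ_+/dQ_-)=\tfrac13\delta^3W(a)+O(\delta^4M).$$

Let $Q=(Q_++Q_-)/2$. A second order expansion gives $K(Q,Q_\pm)=\frac18E_{Q_\pm}h^2+o(\delta^6)$. Since $E_Q\dot\ell_t=0$,

$$K(Q,\eta_\pm)=I(\eta_\pm,t)+K(Q,Q_\pm)=I(\eta_\pm,t)+\delta^6\tau_t^2(a)/72+o(\delta^6).$$

Lemma 2.3 supplies $s$ with $R(\eta_\pm,s)\le K(Q,\eta_\pm)$. By (b), $s\to t$ as $\delta\to0$, so (a) applies. Average the two inequalities with weights $\alpha_+=\delta'/(\delta+\delta')$ and $\alpha_-=1-\alpha_+$. The average of the functions $I(\eta_\pm,\cdot)$ is uniformly convex and stationary at $t$. Thus, for some $c>0$,

$$c|s-t|^2+\sum_\pm\alpha_\pm\,\omega(s-\eta_\pm)\le\delta^6\tau_t^2(a)/72+o(\delta^6).$$

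As $\omega(s-\eta_\pm)=O(|s-t|^6+\delta^6)$, we first obtain $|s-t|=O(\delta^3)$. It follows that $\omega(s-\eta_\pm)=\delta^6\omega(a)+o(\delta^6)$. Hence $\omega(a)\le\tau_t^2(a)/72$. □

**EXAMPLE 5.1.** In the Cauchy shift family on the line, put $x-t=\tan(\varphi/2)$, so that $\varphi$ is uniform under $P_t$. Then

$$\dot\ell_t=\sin\varphi,\qquad Z(1)=-\cos\varphi-\tfrac12\cos2\varphi,\qquad W(1)=-\tfrac12(3\sin2\varphi+\sin3\varphi).$$

Thus $\tau_t^2(u)=5u^6/4$. At each interior $\theta$, the inaccuracy rate of $\tilde T_n$ exceeds that of the MLE by at least $(5/288-o(1))\varepsilon^6$ as $\varepsilon\to0$.
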